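\documentclass[reqno]{amsart}
\usepackage{amsfonts, amsmath, amsthm, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}

\title[Regularization of frozen CMS equations]{The frozen Calogero-Moser-Sutherland equations whose singularities can be removed by a change of variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 34A05; Secondary 34C20, 20F55, 52C35, 82C22}
\keywords{Calogero-Moser-Sutherland models, freezing limit, polynomial first integrals, hyperplane arrangements, root systems.}

\begin{document}

\begin{abstract}
The freezing limits of Calogero-Moser-Sutherland models solve ODEs with poles on the walls of a root system. Invariant polynomials turn them into ODEs without poles; this is how Voit and Woerner solved them for the types A, B, and D. We determine how far this method reaches. For an irreducible real arrangement of linear hyperplanes with positive multiplicities, we prove that the poles can be removed by a smooth map on $\R^N$ which is an immersion off the walls precisely in two cases: for root systems with invariant multiplicities, and for an explicit family of rank two. The immersion condition is essential. If it is imposed on one chamber only, there is a further example of rank three. If it is imposed only at generic points, there are infinitely many further examples in each rank $\ge2$.
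\end{abstract}

\maketitle

\section{Introduction}

In a Calogero-Moser-Sutherland model, $N$ diffusing particles on the line repel each other with forces which are inversely proportional to their distances. Such a model is a multivariate Bessel process associated with a root system. When the coupling constants tend to infinity, the rescaled process follows a deterministic ordinary differential equation (ODE); see \cite{AV}.

This ODE can be written down without any root system. Let $R\subset\R^N$ be a set of $n\ge1$ pairwise non-proportional unit vectors with multiplicities $k_\alpha>0$. We write $\alpha(x):=\langle\alpha,x\rangle$, call the hyperplanes $\alpha^\perp$ the walls, and put
$$\Pi(x):=\prod_{\alpha\in R}\alpha(x),\qquad w(x):=\prod_{\alpha\in R}|\alpha(x)|^{2k_\alpha},\qquad \Omega:=\{x\in\R^N:\ \Pi(x)\ne0\}.$$
On the chambers, i.e.\ the components of $\Omega$, we consider
\begin{equation}\label{ode}
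\dot x(t)=H(x(t))\quad\text{with}\quad H(x):=\frac12\nabla\ln w(x)=\sum_{\alpha\in R}k_\alpha\frac{\alpha}{\alpha(x)}.
\end{equation}
For instance, particles with masses $\mu_i>0$ and couplings $k_{ij}=k_{ji}\ge0$ which obey
\begin{equation}\label{particles}
\mu_i\dot x_i=\sum_{j\ne i}\frac{k_{ij}}{x_i-x_j}
\end{equation}
form such a system in the coordinates $\sqrt{\mu_i}\,x_i$. The rank of $R$ is the dimension of its span. $R$ is irreducible if it is not the union of two nonempty, mutually orthogonal subsets. We say that $(R,k)$ is of \emph{Coxeter type} if the reflection in each wall permutes the walls and preserves their multiplicities. This means that $R\cup-R$ is a root system, possibly non-crystallographic, with an invariant multiplicity function.

For the root systems of types A, B, and D, Voit and Woerner \cite{VW} transformed (\ref{ode}) by elementary symmetric polynomials into a linear ODE with polynomial solutions. In this way they computed all solutions up to the zeros of a polynomial, and they proved existence and uniqueness for a start on the boundary of a chamber. The same transformation, by basic invariants of a reflection group, was used by Liu and Terng \cite[Theorem 3.4]{LT} for the mean curvature flow of isoparametric submanifolds, which is (\ref{ode}) in reversed time. We refer to \cite{V} for further frozen models and to \cite{GM} for the use of symmetric polynomials for the stochastic equations.

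Existence and uniqueness for a start on the boundary hold for every $(R,k)$. Indeed, $-\ln w$ is convex on each chamber, so that the theory of \cite[Chapter III]{B} applies. It is therefore the explicit transformation whose scope has to be determined. We allow it to be quite general. A \emph{regularization} of (\ref{ode}) is a $C^\infty$-map $e:\R^N\to\R^M$, with any $M$, such that for some $C^\infty$-vector field $F$ on $\R^M$,
\begin{equation}\label{reg}
De(x)\ \text{is injective}\quad\text{and}\quad De(x)H(x)=F(e(x))\qquad\text{for all }x\in\Omega.
\end{equation}
No symmetry or homogeneity is required. The maps in \cite{VW} are regularizations, provided that in type D the last component $x_1^2\cdots x_N^2$ is replaced by $x_1\cdots x_N$.

Our main result, Theorem \ref{main}, lists all $(R,k)$ which admit a regularization. In rank two the method extends well beyond the dihedral root systems: each binary form of degree $m\ge2$ with $m$ distinct real linear factors yields an example with $m$ walls. For irreducible $R$ of rank at least three, on the other hand, a regularization exists only in the Coxeter case. In particular, a connected system (\ref{particles}) of $N\ge4$ particles can be regularized only if all masses and all couplings are equal, while this is false for $N=3$. We also show by examples that the classification fails if $De$ is assumed to be injective only on one chamber, or only at generic points.

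Let us mention some related work. Systems of rank two can be solved by quadratures; three particles with equal masses and unequal couplings were studied in \cite{CGSS}. Feigin and Veselov \cite{FV} found non-Coxeter arrangements of arbitrary rank which carry polynomial maps with Jacobian $\Pi$ and with gradients tangent to the walls. These properties alone thus do not single out root systems, and our proof has to use the dynamics. At one point we pass from non-obtuse angles to triangular chambers. This step is used for other classes of arrangements in \cite{P, BPV}.

In Section 2 we extract polynomial first integrals from a smooth regularization. Sections 3 and 4 treat rank two and higher rank. Section 5 contains the examples with weaker immersion properties.

\section{Regularizations and polynomial first integrals}

We let $H$ act on functions by $Hp:=\langle H,\nabla p\rangle$ and put
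$$q(x):=\|x\|^2,\qquad K:=\sum_{\alpha\in R}k_\alpha,\qquad A(x):=-DH(x)=\sum_{\alpha\in R}k_\alpha\frac{\alpha\alpha^T}{\alpha(x)^2}.$$
Then $Hq=2K$. A polynomial vector field $V$ is called \emph{tangent} if $\langle\alpha,V\rangle$ vanishes on $\alpha^\perp$ for all $\alpha\in R$. The determinant of $N$ tangent fields vanishes on all walls and is thus divisible by $\Pi$. If $p$ and $Hp$ are polynomials, then $\nabla p$ is tangent.

Let $\mathcal A$ be the algebra of all polynomials $p$ for which $H^jp$ is a polynomial for all $j$, and let $\mathcal I$ be the subalgebra of first integrals, defined by $Hp=0$. As $H$ lowers degrees by $2$, both algebras are graded, and each $p\in\mathcal A$ is annihilated by a power of $H$. If $H^{j+1}p=0$, then $H^j$ annihilates $p-q^jH^jp/(j!(2K)^j)$. By induction, $\mathcal A=\mathcal I[q]$.

The set $Z:=\{z\in\Omega:\ H(z)=z\}$ is nonempty, because $\ln w-q$ attains a maximum in each chamber. Each $z\in Z$ gives the solution $x(t)=\sqrt{2t}\,z$ of (\ref{ode}). In type A these are the solutions built from the zeros of the Hermite polynomials.

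\begin{lemma}\label{taylor}
If a regularization exists, then for each $z\in Z$ the vectors $\nabla p(z)$ with $p\in\mathcal A$ span $\R^N$.
\end{lemma}

\begin{proof}
For a smooth map $g$, let $g^{[d]}$ be the homogeneous part of degree $d$ of its Taylor series at $0$, with $g^{[d]}=0$ for $d<0$. Put $F_0:=\mathrm{id}$, $F_{j+1}:=DF_j\cdot F$, and $g_j:=F_j\circ e$. By (\ref{reg}) and continuity, $(\Pi H)g_j=\Pi g_{j+1}$ on $\R^N$. Since $\Pi H$ is a homogeneous polynomial field, comparison of the Taylor series gives $Hg_j^{[d]}=g_{j+1}^{[d-2]}$. Hence all components of all $e^{[d]}$ belong to $\mathcal A$.

Let $v$ be an eigenvector of the symmetric matrix $A(z)$ with eigenvalue $\lambda$. Then $\xi(t):=(2t)^{-\lambda/2}v$ solves the linearization of (\ref{ode}) along $x(t)=\sqrt{2t}\,z$. Therefore $\eta(t):=De(x(t))\xi(t)$ solves
$$\dot\eta(t)=DF(e(x(t)))\,\eta(t)\qquad(t>0).$$
The coefficients of this linear ODE are continuous on $[0,\infty[$, and $\eta(1)\neq0$. Thus $\eta$ has a nonzero limit at $0$, i.e., $s^{-\lambda}De(sz)v$ has a nonzero limit for $s\downarrow0$. By Taylor's formula, $\lambda$ is an integer, and
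$$De^{[d]}(z)v=0\quad(d\le\lambda),\qquad De^{[\lambda+1]}(z)v\ne0.$$
Now decompose an arbitrary $v\ne0$ into its components $v_\lambda$ in the eigenspaces, and take the smallest $\lambda$ with $v_\lambda\ne0$. Then $De^{[\lambda+1]}(z)v=De^{[\lambda+1]}(z)v_\lambda\ne0$, which proves the lemma.
\end{proof}

The next identity, which is of Euler-Jacobi type, holds for all $(R,k)$. It links the different chambers.

\begin{lemma}\label{trace}
The set $Z$ is finite, and for distinct $\alpha,\beta\in R$,
$$\sum_{z\in Z}\frac{1}{\alpha(z)\beta(z)\det(I+A(z))}=0.$$
\end{lemma}

\begin{proof}
We extend $\langle\cdot,\cdot\rangle$ bilinearly to $\C^N$ and consider $\Phi(x):=x-H(x)$ on $\Omega_\C:=\{x\in\C^N:\Pi(x)\ne0\}$.

We first check that $\Phi:\Omega_\C\to\C^N$ is proper. Let $(x_l)$ be a sequence for which $\Phi(x_l)$ is bounded. Along a subsequence, for each $\gamma\in R$, $|\gamma(x_l)|$ either tends to $0$ or stays away from $0$. Let $U$ be the span of the $\gamma$ of the first kind. The orthogonal projections $u_l$ of $x_l$ onto $U\otimes\C$ tend to $0$, and thus
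$$0=\lim_{l\to\infty}\langle\Phi(x_l),u_l\rangle=-\sum_{\gamma\in R\cap U}k_\gamma .$$
Hence $U=0$. It follows that $H(x_l)$ and $x_l$ are bounded, and that a subsequence converges in $\Omega_\C$.

The fibres of $\Phi$ are compact analytic subsets of $\C^N$ and thus finite. With $d(x):=\det D\Phi(x)=\det(I+A(x))$ we define, for regular values $y$,
$$T(y):=\sum_{\Phi(x)=y}\frac1{\alpha(x)\beta(x)d(x)}.$$
The trace of a holomorphic form of top degree under a proper finite holomorphic map is holomorphic; see \cite[Chapter 5]{GH}. Therefore the rational function $T$ is a polynomial.

Let $y$ be real, and $\Phi(x)=y$ with $b:=\operatorname{Im}x$. Then
$$0=\langle\operatorname{Im}\Phi(x),b\rangle=\|b\|^2+\sum_{\gamma\in R}k_\gamma\frac{\gamma(b)^2}{|\gamma(x)|^2}.$$
So $x$ is real, $d(x)\ge1$, and $y$ is a regular value. Omitting all terms of $A(x)$ except those of $\alpha$ and $\beta$, we get
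$$\alpha(x)^2\beta(x)^2d(x)\ge k_\beta\,\alpha(x)^2+k_\alpha k_\beta(1-\langle\alpha,\beta\rangle^2).$$
Moreover $\|H(x)\|^2\le K\operatorname{tr}A(x)\le Kd(x)$. Thus, with constants $C,C'$,
$$1+|\alpha(y)|\le1+|\alpha(x)|+\|H(x)\|\le C\sqrt{(1+\alpha(x)^2)d(x)}\le C'|\alpha(x)\beta(x)|\,d(x).$$
Hence $(1+|\alpha(y)|)T(y)$ is bounded on $\R^N$, which forces $T=0$. The claim is the equation $T(0)=0$.
\end{proof}

By a \emph{plane of $R$} we mean a two-dimensional space $U$ spanned by elements of $R$. Let $R\cap U=\{\alpha_1,\dots,\alpha_m\}$ with multiplicities $k_1,\dots,k_m$, and let $\theta_j\in\R/\pi\mathbb Z$ be the direction of the line $U\cap\alpha_j^\perp$ in $U$. We call $U$ \emph{balanced} if
\begin{equation}\label{bal}
\sum_{j\ne i}(k_i+k_j)\cot(\theta_j-\theta_i)=0\qquad(i=1,\dots,m).
\end{equation}
For $\alpha=\alpha_i$, this is equivalent to
\begin{equation}\label{bal2}
\sum_{\beta\in R\cap U,\ \beta\ne\alpha}(k_\alpha+k_\beta)\frac{\langle\alpha,\beta\rangle}{\beta(x)}=0\qquad(x\in\alpha^\perp\setminus U^\perp).
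\end{equation}
In fact, the sum in (\ref{bal2}) is the sum in (\ref{bal}) divided by $\langle a_U,x\rangle$, where $a_U$ is a suitable unit vector in $U\cap\alpha^\perp$.

\begin{lemma}\label{jacobian}
If a regularization exists, then there are homogeneous $p_2,\dots,p_N\in\mathcal I$ such that the Jacobian determinant of $(q,p_2,\dots,p_N)$ is a nonzero constant multiple of $\Pi$. Moreover, all planes of $R$ are balanced.
\end{lemma}

\begin{proof}
Let $z\in Z$. By Lemma \ref{taylor} and $\mathcal A=\mathcal I[q]$, we find homogeneous $p_2,\dots,p_N\in\mathcal I$ such that the Jacobian determinant $J_z$ of $(q,p_2,\dots,p_N)$ does not vanish at $z$. It is homogeneous and divisible by $\Pi$. The form $dq\wedge dp_2\wedge\dots\wedge dp_N$ is invariant under the flow, i.e.,
\begin{equation}\label{div}
HJ_z+J_z\operatorname{div}H=0.
\end{equation}
At the point $z$, Euler's identity turns this into $\deg J_z=-\operatorname{div}H(z)$. Therefore the function
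\begin{equation}\label{S}
S(x):=\frac{\operatorname{div}(\Pi H)(x)}{\Pi(x)}=\sum_{\alpha\ne\beta}\frac{k_\alpha\langle\alpha,\beta\rangle}{\alpha(x)\beta(x)}
\end{equation}
satisfies $S(z)=n-\deg J_z\le0$ for all $z\in Z$. Lemma \ref{trace} shows that $\sum_{z\in Z}S(z)/\det(I+A(z))=0$. Hence $\deg J_z=n$, and the first statement follows.

Now (\ref{div}) says that $S=0$. We multiply (\ref{S}) by $\alpha(x)$ and restrict to $\alpha^\perp$. The result is the sum of the left-hand sides of (\ref{bal2}) over all planes $U\ni\alpha$. As the functions $1/\langle a_U,x\rangle$ on $\alpha^\perp$ are linearly independent, each summand vanishes.
\end{proof}

\section{The rank two case}

In this section let $N=2$ and $m:=n\ge2$. In polar coordinates,
$$H=\frac Kr\,\partial_r+\frac{g(\theta)}{r^2}\,\partial_\theta\quad\text{with}\quad g(\theta):=\sum_{j=1}^mk_j\cot(\theta-\theta_j).$$
For $\varphi_1,\dots,\varphi_m$ which are distinct modulo $\pi$, consider
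\begin{equation}\label{h}
h(\theta):=\prod_{l=1}^m\sin(\theta-\varphi_l).
\end{equation}
The function $h'/h=\sum_l\cot(\theta-\varphi_l)$ has a negative derivative. Thus $h'$ has $m$ simple real zeros modulo $\pi$, and $h/h''<0$ at each of them. There are no further complex zeros, because $r^mh'(\theta)$ is a binary form of degree $m$. In particular, every function (\ref{h}) leads to positive multiplicities in part (3) of the following theorem.

\begin{theorem}\label{plane}
For $N=2$ and $m\ge2$ walls, the following are equivalent:
\begin{enumerate}
\item The ODE (\ref{ode}) has a regularization.
\item The equations (\ref{bal}) hold.
\item For some $h$ as in (\ref{h}) and some $c>0$, the $\theta_j$ are the zeros of $h'$, and $k_j=-c\,h(\theta_j)/h''(\theta_j)$.
\end{enumerate}
In this case the binary form $f:=r^mh(\theta)$ is a first integral, and $(q,f)$ is a regularization.
\end{theorem}

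\begin{proof}
By Lemma \ref{jacobian}, (1) implies (2). Assume (2). Then the form $\Pi S$ of degree $m-2$ vanishes on $m$ lines by (\ref{bal2}), so that $\operatorname{div}(\Pi H)=0$. Hence $\Pi H=(\partial_2f,-\partial_1f)$ for a form $f=r^mh(\theta)$ of degree $m$. The scalar product with $x$ gives $r^mh'=K\Pi$, and $Hf=0$ means that
\begin{equation}\label{gh}
g=-Km\,h/h'.
\end{equation}
As $g$ has a zero between any two consecutive poles, $h$ is a multiple of a function (\ref{h}). The residues in (\ref{gh}) now give (3).

Assume (3). Then $g+c\,h/h'$ is entire and $\pi$-periodic, with the limits $\mp i(K-c/m)$ for $\operatorname{Im}\theta\to\pm\infty$. It is therefore zero, and $c=Km$. This is (\ref{gh}), so $Hf=0$. The Jacobian determinant of $(q,f)$ is $2r^mh'(\theta)$, which has no zeros in $\Omega$. Thus (\ref{reg}) holds with $F=(2K,0)$.
\end{proof}

Up to rotations and a common factor of the multiplicities, we obtain a family with $m-1$ parameters. Here is an example with $m=3$ in terms of particles.

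\begin{example}\label{three}
Let the masses $\mu_1,\mu_2,\mu_3$ satisfy the strict triangle inequalities. Consider (\ref{particles}) with $k_{ij}:=\mu_i+\mu_j-\mu_l$ for $\{i,j,l\}=\{1,2,3\}$. The polynomials $e_j:=\sum_i\mu_ix_i^j$ then satisfy
$$\dot e_1=0,\qquad\dot e_2=2(\mu_1+\mu_2+\mu_3),\qquad\dot e_3=3\sum_{i<j}k_{ij}(x_i+x_j)=6e_1.$$
Their Jacobian determinant is a nonzero multiple of the Vandermonde determinant. Thus $(e_1,e_2,e_3)$ is a regularization, although the system is of Coxeter type only for equal masses.
\end{example}

We collect some facts for the next section. Under (\ref{bal}) we put
\begin{equation}\label{rho}
\rho_i:=\sum_{j\ne i}k_j\cot(\theta_j-\theta_i)=-k_i\sum_{j\ne i}\cot(\theta_j-\theta_i).
\end{equation}
We also recall the following classical fact on distinct points $\theta_j\in\R/\pi\mathbb Z$:
\begin{equation}\label{equi}
\text{if }\sum_{j\ne i}\cot(\theta_j-\theta_i)=0\text{ for all $i$, then the $\theta_j$ are equidistant.}
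\end{equation}
It holds because $\sum_{i<j}\ln\sin(\theta_j-\theta_i)$ is strictly concave, modulo translations, on the set $\theta_1<\dots<\theta_m<\theta_1+\pi$.

\begin{lemma}\label{facts}
Assume that $N=2$ and that (\ref{bal}) holds.
\begin{enumerate}
\item For $m=2$ the walls are orthogonal, and $\rho_1=\rho_2=0$. For $m\ge3$ all chambers have acute angles.
\item If all $\rho_i$ vanish, then $(R,k)$ is of Coxeter type.
\item Let $m=3$ and $\rho_1=0$. Then the reflection in the first wall exchanges the other two, $k_2=k_3$, and the angle $\vartheta\in\,]0,\pi/2[$ between the first wall and the others satisfies
$$\tan^2\vartheta=2+k_1/k_2>2.$$
If also $\rho_2=0$, then $\rho_3=0$.
\item Let $p$ be a form of degree $d\le m$ with tangent gradient. Then $Hp\in\R[q]$, and $p\in\R[q]$ for $d<m$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) If some chamber has an angle $\ge\pi/2$, we can number the walls such that $\theta_j-\theta_1\in\,]0,\pi/2]$ for $j>1$. All terms in (\ref{bal}) for $i=1$ are then nonnegative and hence zero. So $m=2$, and the walls are orthogonal.

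(2) By (\ref{rho}) and (\ref{equi}) we may assume that $\theta_j=j\pi/m$. In Theorem \ref{plane}, $h'$ is then a multiple of $\sin m\theta$, and $h$ is a multiple of $\cos m\theta+c_0$. Here $c_0=0$ for odd $m$, as $h(\theta+\pi)=-h(\theta)$. Thus $k_j$ is proportional to $1+(-1)^jc_0$.

(3) By (\ref{rho}) we may assume that $(\theta_1,\theta_2,\theta_3)=(0,\vartheta,-\vartheta)$ with $0<\vartheta<\pi/2$, and then $0=\rho_1=(k_2-k_3)\cot\vartheta$. Equation (\ref{bal}) for $i=3$ reads $(k_1+k_2)\cot\vartheta+2k_2\cot2\vartheta=0$, which is the stated formula. The last claim follows from $\sum_ik_i\rho_i=0$.

(4) The form $\partial_\theta p$ of degree $d$ vanishes on the $m$ walls. It is therefore zero for $d<m$, and a constant multiple of $\partial_\theta f$ for $d=m$. It remains to use $Hf=0$ and $Hq=2K$.
\end{proof}

\section{The case of higher rank}

We return to arbitrary $N$. We first show that the walls outside a plane of $R$ exert no force in the direction of this plane, as soon as the plane carries at least three walls.

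\begin{lemma}\label{local}
Assume that a regularization exists. Let $U$ be a plane of $R$ with $m:=|R\cap U|\ge3$, and let $y\in U^\perp$ with $\beta(y)\ne0$ for $\beta\in R\setminus U$. Then
\begin{equation}\label{c1}
\sum_{\beta\in R\setminus U}k_\beta\frac{\beta(u)}{\beta(y)}=0\qquad(u\in U).
\end{equation}
If $m\ge4$, then in addition, with some number $C(y)$,
\begin{equation}\label{c2}
\sum_{\beta\in R\setminus U}k_\beta\frac{\beta(u)^2}{\beta(y)^2}=C(y)\|u\|^2\qquad(u\in U).
\end{equation}
\end{lemma}

\begin{proof}
Take $p_1:=q$ and $p_2,\dots,p_N$ from Lemma \ref{jacobian}. For a real linear combination $p$ of these polynomials, $Hp$ is constant. We write
$$p(u+y)=\sum_{j\ge0}P_j(u,y)\qquad(u\in U,\ y\in U^\perp),$$
where $P_j$ is homogeneous of degree $j$ in $u$. Each $\nabla_uP_j$ is tangent for the balanced system $R\cap U$. By Lemma \ref{facts}(4), $P_1=0$ and $P_2=\frac12c(y)\|u\|^2$ with a polynomial $c$.

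Fix a point $y_0$ as in the lemma. The field
$$V(u+y):=u\prod_{\beta\in R\setminus U}\frac{\beta(u+y)}{\beta(y_0)}$$
is tangent. Since $\det(\nabla p_1,\dots,\nabla p_N)$ is a constant multiple of $\Pi$, Cramer's rule yields polynomials $g_i$ with $V=\sum_ig_i\nabla p_i$, as in Saito's criterion \cite{S}. We choose $p:=\sum_ig_i(y_0)p_i$. The value of $V$ at $y_0$ shows that $\nabla_yP_0(y_0)=0$. The part of the $U$-component of $V(u+y_0)$ which is linear in $u$ shows that $c(y_0)=1$.

Now $H=H_U+\nabla\phi$, where $H_U$ is the field of $R\cap U$ and $\phi:=\sum_{\beta\in R\setminus U}k_\beta\ln|\beta|$. Let $\phi=\sum_j\phi_j$ be the expansion by degrees in $u$. At $y=y_0$, the terms of $Hp$ of degrees $1$ and $2$ in $u$ give
\begin{align*}
H_UP_3+\phi_1&=0,\\
H_UP_4+2\phi_2+\langle\nabla_u\phi_1,\nabla_uP_3\rangle+\tfrac12\langle\nabla_y\phi_0,\nabla c\rangle\|u\|^2&=0.
\end{align*}
By Lemma \ref{facts}(4), the linear form $H_UP_3$ is a polynomial in $\|u\|^2$ and thus zero. Hence $\phi_1=0$, which is (\ref{c1}). For $m\ge4$, the same lemma shows that $H_UP_4$, and thus $\phi_2$, is a multiple of $\|u\|^2$. This is (\ref{c2}).
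\end{proof}

The following geometric lemma is the core of the classification.

\begin{lemma}\label{rank3}
Let $R\subset\R^3$ be irreducible of rank three. Assume that all planes $U$ of $R$ are balanced, that (\ref{c1}) holds if $|R\cap U|\ge3$, and that (\ref{c2}) holds if $|R\cap U|\ge4$. Then $(R,k)$ is of Coxeter type.
\end{lemma}

\begin{proof}
We regard the walls as $n$ lines in the projective plane $S^2/\{\pm1\}$ with its spherical metric. A vertex is a point $X$ on $m_X\ge2$ lines; it corresponds to the plane $X^\perp$ of $R$. We call $X$ double, triple, or multiple if $m_X=2$, $m_X=3$, or $m_X\ge3$. Let $t_m$ be the number of vertices with $m_X=m$.

By Lemma \ref{facts}(1), the cells are convex spherical polygons with angles $\le\pi/2$. The angle sum of such a polygon with $l$ sides exceeds $(l-2)\pi$, so all cells are triangles. There are $\sum_mmt_m$ edges, and Euler's formula gives
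\begin{equation}\label{euler}
t_2=3+\sum_{m\ge4}(m-3)t_m.
\end{equation}
At each of its vertices, a line has a number (\ref{rho}), defined up to sign. We call the line \emph{good} if all these numbers vanish, and \emph{bad} otherwise.

\smallskip
\emph{Step 1: The vertices on a bad line.} Let $x(s)$ be an arclength parametrization of the great circle in a wall $\alpha^\perp$. Write its vertices as $X=x(s_X)$ with $s_X\in[0,\pi[$. For another line $\beta^\perp$ through $X$ we have $\beta(x(s))=\beta(x'(s_X))\sin(s-s_X)$. Therefore
$$b(s):=\sum_{\beta\ne\alpha}k_\beta\frac{\langle\alpha,\beta\rangle}{\beta(x(s))}=\sum_X\frac{\rho_X}{\sin(s-s_X)},$$
where $\rho_X$ is, up to sign, the number (\ref{rho}) of our line at $X$. Let $b_X$ be the last sum without the term of $X$. We know that:
\begin{itemize}
\item $\rho_X=0$ for $m_X=2$;
\item $b_X(s_X)=0$ for $m_X\ge3$, by (\ref{c1}) with $u=\alpha$;
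\item $b_X'(s_X)=0$ for $m_X\ge4$, by polarization of (\ref{c2}) at the orthogonal vectors $\alpha$ and $x'(s_X)$.
\end{itemize}
By the first two facts, $b(s)^2-\sum_X\rho_X^2/\sin^2(s-s_X)$ is an entire function. It is $\pi$-periodic and tends to $0$ for $|\operatorname{Im}s|\to\infty$, so it vanishes. Evaluation at a multiple vertex $X$ gives
\begin{equation}\label{square}
2\rho_X\,b_X'(s_X)=\sum_{Y\ne X}\frac{\rho_Y^2}{\sin^2(s_X-s_Y)}.
\end{equation}

Now let the line be bad, and let $\tau\ge1$ be the number of its multiple vertices. By (\ref{square}), $\rho_X\ne0$ at each of them. Thus $\tau=2$ would contradict $b_X(s_X)=0$.

Suppose that $\tau=1$, with multiple vertex $X$. Every line $\beta^\perp$ which misses $X$ meets $\alpha^\perp$ in a double point. It is thus orthogonal to $\alpha^\perp$ and passes through the pole $Q$ of $\alpha^\perp$. As $m_X\ge3$, some line $\gamma^\perp\ne\alpha^\perp$ contains $X$ but not $Q$. Since all lines contain $X$ or $Q$, the vertex $\beta^\perp\cap\gamma^\perp$ is double. So each such $\beta$ is orthogonal to both $\alpha$ and $\gamma$, and hence to the plane $X^\perp$. This contradicts irreducibility.

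Hence $\tau\ge3$. The right-hand side of (\ref{square}) is then positive, which excludes $m_X\ge4$. We have shown:
\begin{equation}\label{bad}
\begin{gathered}
\text{a bad line has $\tau\ge3$ multiple vertices $X$,}\\
\text{and all of them are triple with $\rho_X\ne0$.}
\end{gathered}
\end{equation}

We need one more relation for a multiple vertex $X$. Let $\gamma\in R\cap X^\perp$. We sum (\ref{bal2}), with $\gamma$ in place of $\alpha$ and with $x=X$, over all planes $U\ne X^\perp$ which contain $\gamma$. After subtracting (\ref{c1}) with $u=\gamma$, we obtain $\sum_{\beta\notin X^\perp}\beta(\gamma)/\beta(X)=0$. These $\gamma$ span $X^\perp$, so $\gamma$ may be replaced by $x'(s_X)$. This yields
\begin{equation}\label{stieltjes}
\sum_{Y\ne X}(m_Y-1)\cot(s_X-s_Y)=0,
\end{equation}
where $Y$ runs through the vertices of the line.

\smallskip
\emph{Step 2: Good lines are mirrors.} Let $X$ be a vertex on a good line. If $m_X\ge4$, then all lines through $X$ are good by (\ref{bad}). Thus, in all cases, Lemma \ref{facts}(1)--(3) shows that the reflection in the good line permutes the lines through $X$ and preserves their multiplicities. Since any two lines meet, this reflection is a symmetry of $(R,k)$, and so it permutes the good lines. Hence the good lines, if there are any, form a system $R_0$ of Coxeter type. Moreover, by (\ref{bad}) and the last claim of Lemma \ref{facts}(3), no bad line passes through the intersection of two good lines.

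It remains to exclude bad lines. We assume that there is one.

\smallskip
\emph{Step 3: The case where $R_0$ has rank three.} The cells of $R_0$ are then triangles with angles of the form $\pi/m$. Each of them has a right angle, because its angle sum exceeds $\pi$. Formula (\ref{euler}) holds for both $R$ and $R_0$, with the same right-hand side, and double points of $R_0$ are double points of $R$. So bad lines contain no double points. By (\ref{stieltjes}) and (\ref{equi}), all edges on a bad line have length $\pi/\tau\le\pi/3$.

Take a cell of $R_0$ which is crossed by a bad line, and inside it the cell $T$ of $R$ at a right-angled corner. The legs of $T$ lie on good lines. Its hypotenuse lies on a bad line, as otherwise $T$ would be the whole cell of $R_0$. The ends of the hypotenuse are triple points. By Lemma \ref{facts}(1) and (3), the angles $\vartheta_1,\vartheta_2$ of $T$ there are acute with $\tan^2\vartheta_i>2$. The formula for the hypotenuse of a right spherical triangle gives the contradiction
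$$\tfrac12\le\cos(\pi/\tau)=\cot\vartheta_1\cot\vartheta_2<\tfrac12.$$

\smallskip
\emph{Step 4: The remaining case.} Now at most one vertex lies on two good lines. We use the theorem of Kelly and Moser \cite{KM} in its dual form: $n$ non-concurrent lines in the real projective plane have $t_2\ge3n/7$ double points.

Suppose that there is no vertex with $m_X\ge4$. Then $t_2=3$ by (\ref{euler}), and $n\le7$. A bad line with $\delta$ double points satisfies $n=1+2\tau+\delta$, so $\delta=0$. Thus each of the three double points lies on two good lines, which is impossible.

So there is exactly one vertex $O$ with $m:=m_O\ge4$, and the good lines are the lines through $O$. We have $t_2=m$ and $n\le7m/3<3m$. We project centrally onto the tangent plane at $O$, where the reflections in the good lines generate a dihedral group of order $2m$. By irreducibility, some bad line differs from the line at infinity. The orbit of such a line has $m$ elements if the foot of the perpendicular from $O$ lies on a good line, and $2m$ elements otherwise. As $n<3m$, there is exactly one such orbit, and it consists of the sides of a regular $m$-gon.

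The $m$ feet are double points, so there are no others. The line at infinity is not a wall: it would meet a good line orthogonally, thus not in a triple point by Lemma \ref{facts}(3), and this would give a further double point. Hence $n=2m$. On a bad line, the good lines cut out the foot and $m-1$ triple points. This accounts for all $2m-1$ other lines, so there are no further vertices on it.

Let $a\in\,]0,\pi/2[$ be the spherical distance of this bad line from $O$, and let $s_0=0$ be the parameter of the foot. The vertices $s_0,\dots,s_{m-1}$ satisfy $\tan s_j=\sin a\,\tan(j\pi/m)$. We write
$$\sin a\cos s+i\sin s=\ell(s)e^{i\psi(s)}\quad\text{with}\quad\ell>0,\ \psi(0)=0.$$
Then $\psi(s_j)=j\pi/m$, $\psi'=\ell^{-2}\sin a$, and $\ell'/\ell=\cos^2a\,\sin^2\psi\,\cot s$. The function $G:=\ell^m\sin m\psi$ is a form of degree $m$ in $\cos s,\sin s$, and hence a multiple of $\prod_l\sin(s-s_l)$. For $j\ne0$ we obtain from (\ref{stieltjes}) that
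$$\cot s_j=2\sum_{l\ne j}\cot(s_j-s_l)=\frac{G''(s_j)}{G'(s_j)}=(2m-2)\frac{\ell'(s_j)}{\ell(s_j)}.$$
Therefore
$$(2m-2)\cos^2a\,\sin^2(j\pi/m)=1\qquad(j\ne0,\ m/2).$$
For $m\ge5$, the cases $j=1$ and $j=2$ contradict each other. For $m=4$ we get $\tan^2a=2$. But at the triple point $s_2=\pi/2$, the bad line meets a good line at the angle $a$, so that $\tan^2a>2$ by Lemma \ref{facts}(3). This contradiction finishes the proof.
\end{proof}

We now arrive at the classification. The irreducible components of $R$ are the parts of its decomposition into mutually orthogonal irreducible subsets.

\begin{theorem}\label{main}
Let $R\subset\R^N$ be a finite nonempty set of pairwise non-proportional unit vectors with multiplicities $k_\alpha>0$. The following are equivalent:
\begin{enumerate}
\item The ODE (\ref{ode}) has a regularization in the sense of (\ref{reg}).
\item There are homogeneous polynomial first integrals $p_2,\dots,p_N$ such that the Jacobian determinant of $(q,p_2,\dots,p_N)$ is a nonzero constant multiple of $\Pi$.
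\item Each irreducible component of $(R,k)$ is of Coxeter type, or it has rank two and is one of the systems in Theorem \ref{plane}(3).
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma \ref{jacobian} shows that (1) implies (2). Conversely, the map in (2) is a regularization with $F=(2K,0,\dots,0)$.

Assume (1). Components of rank one are of Coxeter type, and those of rank two are covered by Lemma \ref{jacobian} and Theorem \ref{plane}. Let $R'$ be a component of rank at least three. It suffices to show that $R'\cap U$ is of Coxeter type for each plane $U$ of $R'$. For $|R'\cap U|=2$ this holds by Lemma \ref{facts}(1).

Let $|R'\cap U|\ge3$. By irreducibility, some $\beta\in R'\setminus U$ is not orthogonal to $U$. With $E:=U+\R\beta$, the system $R\cap E$ is irreducible of rank three, and its planes are balanced. It also inherits (\ref{c1}) and (\ref{c2}) from Lemma \ref{local}. To see this, let $U'\subset E$ be a plane of $R$, and group the terms $\gamma\in R\setminus U'$ in these equations according to the space $U'+\R\gamma$. As a function of $y\in U'^\perp$, each group is a multiple of $\langle a,y\rangle^{-1}$ or $\langle a,y\rangle^{-2}$ respectively, where $a$ is a unit normal of $U'$ in this space. These functions are linearly independent. Hence each group satisfies (\ref{c1}) separately, and in (\ref{c2}) the traceless part of each group vanishes. By Lemma \ref{rank3}, $R\cap E$ is of Coxeter type, and so is $R'\cap U$. This proves (3).

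Assume (3). The ODE splits along the components, and it is trivial on the orthogonal complement of $R$, where we use linear coordinates. It thus suffices to regularize each component on its span. In rank two we use Theorem \ref{plane}. In the Coxeter case we follow \cite{LT} and let $e$ consist of basic invariants of the reflection group. The Jacobian determinant is then a nonzero multiple of the product of the roots in this component \cite[Section 3.13]{Hu}, and each $He_j$ is an invariant polynomial and hence a polynomial in $e$. This proves (1).
\end{proof}

For particle systems we obtain the following counterpart of Example \ref{three}.

\begin{corollary}
Let $N\ge4$, and assume that the graph of all pairs with $k_{ij}>0$ is connected. Then (\ref{particles}) has a regularization if and only if all masses $\mu_i$ are equal and all couplings $k_{ij}$, $i\ne j$, are equal.
\end{corollary}

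\begin{proof}
The unit normals of two edges $ij$ and $il$ have the squared scalar product
$$\frac{\mu_j\mu_l}{(\mu_i+\mu_j)(\mu_i+\mu_l)}>0.$$
Thus $R$ is irreducible of rank $N-1\ge3$, and a regularization exists precisely in the Coxeter case. In this case the plane of two adjacent edges $ij$, $il$ contains a third normal, which can only belong to $jl$. So the graph is complete, and each triangle is a root system $A_2$ with equal multiplicities. The quotient above is then $1/4$. If $i$ has the largest mass in the triangle, this forces $\mu_i=\mu_j=\mu_l$. Conversely, equal masses and couplings give the root system $A_{N-1}$.
\end{proof}

\section{Examples with degenerate transformations}

We finally show that the injectivity of $De$ on all of $\Omega$ is needed in Theorem \ref{main}. In our first example, a polynomial map linearizes (\ref{ode}) and is a diffeomorphism on a chamber which is not a Weyl chamber. It corresponds to the limiting case $\tau=3$, $\tan^2\vartheta_i=2$ of Step 3 above, in which the good lines have multiplicity zero.

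\begin{example}\label{heron}
Let $R$ consist of the four vectors $(\pm1,\pm1,1)/\sqrt3$, with $k_\alpha=1$. This system is irreducible and not of Coxeter type. One of its chambers is the cone
$$W:=\{x\in\R^3:\ x_1<x_2+x_3,\ x_2<x_1+x_3,\ x_3<x_1+x_2\}$$
with the dihedral angles $\arccos(1/3)$. Put $y_i:=x_i^2$ and $v:=(y_2y_3,\,y_1y_3,\,y_1y_2)$. Then $\Pi$ is a multiple of Heron's polynomial $\Delta:=4(v_1+v_2+v_3)-q^2$, and $W$ is the part of the open positive octant where $\Delta>0$. The ODE (\ref{ode}) gives
$$\dot y_i=\frac{8y_i(q-2y_i)}{\Delta},\qquad\dot v_1=\dot v_2=\dot v_3=\frac{16y_1y_2y_3}{\Delta}.$$
Up to a time change this is the Kovalevskaya system, whose first integrals $v_i-v_j$ are classical; see \cite{PS}. The map $e:=(q,\,v_1-v_3,\,v_2-v_3)$ thus satisfies $He=(8,0,0)$.

We claim that $e$ maps $W$ diffeomorphically onto its image. The map $x\mapsto v$ is a diffeomorphism of the open positive octant. Consider a line $v+s(1,1,1)$ in this octant, and let a prime denote $d/ds$. For $g:=v_1v_2v_3$ we have
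$$q=\frac{g'}{\sqrt g},\qquad g\Delta=2gg''-g'^2,\qquad q'=\frac{\Delta}{2\sqrt g},\qquad(g\Delta)'=12g>0.$$
So the line meets the image of $W$ in an interval, and $q'>0$ on this interval. As the last two components of $e$ parametrize these lines, the claim follows.
\end{example}

If $De$ is only required to be injective at generic points, there are examples of every rank $d\ge2$. For positive integers $\mu_1,\dots,\mu_d$ we consider the $d+1$ particles
\begin{equation}\label{star}
\dot x_0=\sum_{j=1}^d\frac{\mu_j}{x_0-x_j},\qquad\dot x_j=\frac1{x_j-x_0}\quad(j=1,\dots,d).
\end{equation}
This is (\ref{particles}) on a star graph, with the masses $1,\mu_1,\dots,\mu_d$ and $k_{0j}=\mu_j$. The system is irreducible of rank $d$. Each of its planes carries exactly two walls, and they are not orthogonal. So it is not of Coxeter type and has no regularization. We put
$$Q(\zeta):=\prod_{j=1}^d(\zeta-x_j)^{\mu_j},\qquad P(\zeta):=(\zeta-x_0)Q(\zeta).$$
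The system (\ref{star}) is a Loewner equation with driving function $x_0$. The idea of using Schwarz-Christoffel integrals as conserved quantities of such equations goes back to Kufarev \cite{K}. For our exponents these integrals are polynomials.

\begin{theorem}\label{stars}
Let $d\ge2$, and let $\mu_1,\dots,\mu_d$ be positive integers. The polynomials
$$e_0:=x_0+\sum_{j=1}^d\mu_jx_j,\qquad e_1:=x_0^2+\sum_{j=1}^d\mu_jx_j^2,\qquad e_j:=\int_{x_1}^{x_j}P(\zeta)\,d\zeta\quad(2\le j\le d)$$
satisfy $\dot e_1=2\sum_j\mu_j$ and $\dot e_j=0$ for $j\ne1$ along all solutions of (\ref{star}). The map $e=(e_0,\dots,e_d)$ is a local diffeomorphism at each point with pairwise distinct coordinates. All solutions of (\ref{star}) are algebraic functions of $t$.
\end{theorem}

\begin{proof}
The equations for $e_0$ and $e_1$ are immediate. Moreover,
$$\frac{\dot P}{P}=-\sum_{j=1}^d\frac{\mu_j}{x_j-x_0}\Bigl(\frac1{\zeta-x_j}-\frac1{\zeta-x_0}\Bigr)=-\sum_{j=1}^d\frac{\mu_j}{(\zeta-x_j)(\zeta-x_0)},$$
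i.e., $\dot P=-Q'$. As $P$ and $Q$ vanish at $x_1,\dots,x_d$, we obtain $\dot e_j=0$ for $j\ge2$.

Let $x$ have distinct coordinates, and let $De(x)v=0$. Since $\partial_ve_0=0$, the polynomial $G(\zeta):=\int_{x_1}^\zeta\partial_vP$ has degree at most $\deg Q$. It vanishes at $x_1$, and $G(x_j)=\partial_ve_j=0$ for $j\ge2$. Its derivative vanishes at each $x_j$ with $j\ge1$ to order at least $\mu_j-1$. Hence $G=cQ$ for some $c$, and $\partial_vP=cQ'=-c\dot P$. The residues of $\partial_vP/P$ now show that $v=-c\,\dot x$. Finally, $\partial_ve_1=0$ gives $c=0$, so that $De(x)$ is invertible.

The hyperplanes $x_i=x_j$ with $i,j\ge1$ are invariant under (\ref{star}). A solution outside these hyperplanes is, for each $t$, an isolated solution of the polynomial equations
$$e(x(t))=e(x(0))+\Bigl(0,\ 2t\sum_{j}\mu_j,\ 0,\dots,0\Bigr),$$
and it is thus algebraic. A solution with $x_i=x_j$ solves a system (\ref{star}) with one particle less, in which $\mu_i$ and $\mu_j$ are replaced by their sum. As the argument above also works for $d=1$, induction on $d$ completes the proof.
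\end{proof}

We do not classify the systems with these weaker properties. In particular, we do not know whether Example \ref{heron} has irreducible analogues of rank at least four.

\end{document}
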